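# HIDDEN IMPROVEMENT ALONG SETTLED PATHS IN AGENTIC AI LOOPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quality-blind detector regards an agentic loop as settled when its updates behave like the steps of a centered random walk. A Lipschitz quality can then still change by order $\sqrt n$ over $n$ rounds, but this bound makes no use of the evaluator. We ask how much the quality can rise when the evaluator never accepts a worse artifact, so that the quality must be nondecreasing along the walk. We first express the largest possible gain as the cost of an interval cover that the detector can compute. We then show that the number of dimensions spanned by the updates decides its size. For every step distribution of finite variance, the expected gain has order $\sqrt n$ if and only if that number is at least three. In two dimensions it is $n^{3/8+o(1)}$ when all moments are finite. Our construction also gives a nonlinear counterpart to the theorem that Brownian motion has no points of increase. The critical smoothness of a function that rises, and never falls, along a Brownian path is $2-\xi_m$, where $\xi_m$ is the intersection exponent. In particular, three-dimensional Brownian motion almost surely climbs some $C^1$ function, whereas planar Brownian motion climbs no Lipschitz function.

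## 1 INTRODUCTION

An agentic loop edits an artifact round after round, usually without access to its true quality. Anonymous (2026) maps the artifacts to a path of sketch vectors and proposes LOOPSTOP, which stops the loop once the updates along that path lose their common direction. The model of a settled loop in that work is a path with independent, identically distributed updates of mean zero. Its Theorem D.1 bounds the expected change of an $L$-Lipschitz quality over $n$ such rounds by
$$L\sqrt{n\,\mathbb E\|u\|^2},\tag{1}$$
where $u$ is a single update.

The detector also sees which changes were accepted, and (1) does not use this. Suppose that the evaluator is *sound*, meaning that an accepted change never lowers the quality. If the path later returns to an earlier position, the quality must have been constant in between. A random walk keeps returning near its own past, so soundness might leave no room for improvement. This leads to our question:

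> *How much can a Lipschitz quality rise along a path with no common direction, if it never falls?*

We answer it in three steps.

**An exact bound from the observations (Theorem 1).** The largest gain consistent with an observed path is the cost of the cheapest cover of its rounds by intervals, where an interval costs the distance between its endpoints on the path.

**A transition at dimension three (Theorem 2).** Soundness lowers the order of (1) when the updates span one or two dimensions, and the correct exponent in two dimensions is $3/8$. From three dimensions on, it improves (1) by at most a constant factor.

**The critical smoothness of a hidden quality (Theorems 3 and 4).** In the Brownian limit we determine the critical smoothness in every dimension. All our lower bounds rest on a set of rounds at which the past and the future of the walk stay apart at every scale.

**Related work.** Dvoretzky et al. (1961) proved that linear Brownian motion has no points of increase. Burdzy (1989) showed that planar Brownian motion has *cut points*, at which its past and future are disjoint. The closest work to ours is Lawler (1996), who proved that the cut points have Hausdorff dimension $2-\xi_m$ for $m=2,3$. He deduced from $\xi_3<1$ that a curve joining the ends of a spatial Brownian path within its trace has dimension above one. We use the same inequality, and we follow his first- and second-moment approach. The dimension of the cut points limits the smoothness of a monotone function but does not produce one, since the past and the future can be arbitrarily close without meeting. We construct cut times with uniform separation, for every walk of finite variance.

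Whitney (1935) found a $C^1$ function that is nonconstant on a connected set of critical points. Norton (1989) constructed such functions on fractal quasi-arcs, and Wen & Xi (2009) give chain criteria related to our Theorem 1. A Brownian path is not a quasi-arc, and in three dimensions it is not an arc. Objectives built to be monotone along a random path also appear in lower bounds for local search (Aldous, 1983; Bubeck & Mikulincer, 2020). To our knowledge, none of these works determines the gain or the smoothness that a monotone function can have along a centered walk or a Brownian path.

## 2 WHAT A SOUND EVALUATOR LETS A DETECTOR CONCLUDE

Let $x_0=0,x_1,\dots,x_n$ denote the path in a Euclidean space, and let $u_t=x_{t+1}-x_t$ denote the update of round $t$. A rejected round has $u_t=0$. We identify an artifact with its position on the path, as one can for a vector of numerical parameters.

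**Assumption 1** (the quality is Lipschitz). *$|q(z)-q(z')|\le L\|z-z'\|$ for all $z,z'$.*

**Assumption 2** (the evaluator is sound). *$q(x_{t+1})\ge q(x_t)$ for $0\le t<n$.*

Let the *gain* $G_n$ denote the supremum of $q(x_n)-q(x_0)$ over all $q$ that satisfy both assumptions with $L=1$. The smallest bound on the improvement that holds for every quality consistent with the observations is then $LG_n$, or $\min\{1,LG_n\}$ for qualities in $[0,1]$.

A *cover* is a finite family of intervals $[a,b]$ with integer endpoints whose union is $[0,n]$. Its *cost* is the sum of $\|x_b-x_a\|$ over its intervals.

**Theorem 1** (the gain is the cost of the cheapest cover). *For every path, $G_n$ is the minimum cost of a cover. It equals $h(n)$, where*
$$h(0)=0,\qquad h(t)=\min_{0\le a<t\le b\le n}\big\{h(a)+\|x_b-x_a\|\big\}.$$

This is an instance of shortest-path duality. The cover by the single interval $[0,n]$ gives (1), and soundness is what permits overlapping intervals. For example, the scalar path $0,3,1,4$ has displacement $4$ but gain $2$, from the cover $\{[0,2],[1,3]\}$.

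## 3 THE GAIN OF A SETTLED PATH

### 3.1 The Intersection Exponent

Start two independent Brownian motions on the unit sphere of $\mathbb R^m$ and stop each at radius $R\ge1$. Let $p(R)$ denote the supremum, over the starting points, of the probability that the two paths are disjoint. We use the known estimate
$$cR^{-\xi_m}\le p(R)\le CR^{-\xi_m}.\tag{2}$$
For $m=1$ it is elementary, with $\xi_1=2$. For $m\ge4$ the paths do not meet, so $\xi_m=0$. For $m=2,3$ it is due to Lawler (1996); see also Lawler & Vermesi (2010, Proposition 2.8). The exponents satisfy $\xi_2=5/4$ (Lawler et al., 2001) and $1/2\le\xi_3<1$ (Burdzy & Lawler, 1990). Simulations give $\xi_3\approx0.58$.

### 3.2 The Gain in Each Dimension

**Theorem 2** (a settled path hides a gain of full order exactly from dimension three). *Let the updates be independent and identically distributed, with mean zero and a finite covariance matrix of rank $m\ge1$.*

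*(i) If $m\ge3$, there is $c>0$ with $\mathbb P(G_n\ge c\sqrt n)\ge c$ for all $n$. Hence $\mathbb E G_n=\Theta(\sqrt n)$.*

*(ii) If $m\le2$, then $\mathbb EG_n=o(\sqrt n)$.*

*(iii) If $\|u\|$ has finite moments of all orders, then $\mathbb EG_n=n^{3/8+o(1)}$ for $m=2$, and $\mathbb EG_n\le n^{o(1)}$ for $m=1$.*

Intuitively, the quality can rise only at rounds that no return of the path encloses. There are about $n^{1-\xi_m/2}$ such rounds, and each contributes a bounded amount. The total is also at most the displacement, which is about $\sqrt n$. The first limit is the smaller one exactly when $\xi_m>1$. The main work is to show that near-returns impose no further limit.

The path in Part (i) has exactly the distribution of a settled loop, so no statistic of the path can rule out the hidden gain. The transition is also at a practical size. Anonymous (2026) tunes a cruise controller with two parameters and a cart-pole controller with four, and in the settled model with full rank these lie on opposite sides of it.

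### 3.3 How Smooth the Hidden Quality Can Be

Let $B$ denote standard Brownian motion in $\mathbb R^m$. We say that $B$ *climbs* $q:\mathbb R^m\to\mathbb R$ if $t\mapsto q(B_t)$ is nondecreasing and nonconstant on $[0,1]$. A function has *smoothness* $s\in(0,1]$ if it is $s$-Hölder. It has smoothness $s\in(1,2]$ if it is $C^1$ with an $(s-1)$-Hölder gradient.

**Theorem 3** (the critical smoothness is $2-\xi_m$). *For $m\ge1$ and $0<s\le2$, the following hold almost surely.*

*(i) If $s<2-\xi_m$, then $B$ climbs a function $q$ of smoothness $s$. If also $m\ge4$, then $q(B_t)$ can be made strictly increasing.*

*(ii) If $s>2-\xi_m$ or $s=2$, then $B$ climbs no function of smoothness $s$.*

The critical smoothness is thus $0$ on the line, $3/4$ in the plane, about $1.42$ in three dimensions, and $2$ from four dimensions on. Strict increase is impossible for $m\le3$, where the path has double points.

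### 3.4 The Rounds That Carry the Gain

**Theorem 4** (uniformly separated rounds carry a well-spread measure). *Let the updates be as in Theorem 2 with $m\ge2$, and let $0<\beta<1-\xi_m/2$. There are $c,C>0$ such that, for every $n$, there is a random nondecreasing $h:\{0,\dots,n\}\to\mathbb R$ with $h(0)=0$ and $\mathbb P(h(n)\ge1/4)\ge c$ that satisfies*
$$h(b)-h(a)\le C\Big(\frac{b-a}{n}\Big)^{\beta}\quad\text{and}\quad\|x_b-x_a\|\ge c\sqrt{b-a}\qquad\text{whenever }h(a)<h(b).\tag{3}$$

The second inequality says that every interval on which $h$ rises has at least a constant fraction of its typical displacement. The proof passes the past and the future of a round through a sequence of annuli with a fixed large ratio of radii. Donsker's theorem applies to one annulus at a time, which is why finite variance suffices.

## 4 CONCLUSION

We have determined how much improvement a settled path can hide under a sound evaluator. Soundness changes the order of the bound in one and two dimensions, and only its constant in higher dimensions. The results concern the worst quality consistent with the observed path, and they do not measure how often deployed loops improve in this way. The case $s=2-\xi_m$ for $m=2,3$ and the factor $n^{o(1)}$ in the plane remain open.

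## A PROOFS OF THE MAIN RESULTS

We write $\xi=\xi_m$. Constants $c,C$ may change between lines and never depend on $n$. Two supporting lemmas on Brownian motion are proved in Appendix B.

### A.1 Proof of Theorem 1

Let $q$ satisfy both assumptions with $L=1$. Each increment $q(x_{t+1})-q(x_t)$ is nonnegative, and each $[t,t+1]$ lies in some interval of any cover. Hence $q(x_n)-q(x_0)$ is at most the sum of $q(x_b)-q(x_a)$ over the cover, which is at most its cost.

Conversely, let $h(t)$ be the least cost of a family of integer intervals in $[0,n]$ that covers $[0,t]$, with $h(0)=0$. Singling out an interval that contains $[t-1,t]$ gives the stated recursion. The function $h$ is nondecreasing, and $h(b)-h(a)\le\|x_b-x_a\|$ for $a<b$. For any $h$ with these two properties,
$$q(z)=\min_t\big\{h(t)+\|z-x_t\|\big\}\tag{4}$$
is $1$-Lipschitz and has $q(x_t)=h(t)$. So $G_n\ge h(n)$. □

By Theorem 1, an invertible linear map of the span of the updates changes $G_n$ by a bounded factor. It also changes only the constants in (3). From now on the updates lie in $\mathbb R^m$ and have identity covariance.

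### A.2 Proof of Theorem 4

Fix $\gamma>\xi$ with $\beta+\gamma/2<1$.

**A single annulus.** Given $R\ge4$ and $0<\varepsilon<1/4$, call $(z_+,z_-)$ *admissible at radius $r$* if $r\le\|z_\pm\|\le(1+\varepsilon)r$ and $\|z_+-z_-\|\ge r/2$. Run independent walks from $z_\pm$, with steps distributed as $\pm u$, until the first times $T_\pm$ at which their norms are at least $Rr$. This passage is *good* if the following hold.

- P1: The two stopped paths are more than $\varepsilon r$ apart.
- P2: Every point of the path from $z_\pm$ with norm at most $(1+2\varepsilon)r$ is within $r/4$ of $z_\pm$.
- P3: Each endpoint has norm at most $(1+\varepsilon)Rr$ and is at least $Rr/2$ from the other path.
- P4: $\varepsilon r^2\le T_\pm\le r^2/\varepsilon$.

The endpoints of a good passage are admissible at radius $Rr$.

**Lemma A.1** (a good passage costs little more than avoidance). *There are $R,\varepsilon,r_*$ such that, from every admissible pair at any radius $r\ge r_*$, the passage is good with probability at least $R^{-\gamma}$.*

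*Proof.* Fix $R$ so large that the lower bound of Lemma B.2 exceeds $R^{-\gamma}$. Suppose that no $\varepsilon,r_*$ work. For $\varepsilon_i=1/i$ there is then an admissible pair, at an arbitrarily large radius $\rho_i\ge i$, whose passage is good with probability below $R^{-\gamma}$. By finite variance we may take $\rho_i$ so large that
$$(\rho_i^2/\varepsilon_i)\,\mathbb P(\|u\|>\varepsilon_i\rho_i)\le1/i.$$
The norm bound in P3 then follows from P4 outside an event of probability $2/i$.

Rescale space by $\rho_i$ and time by $\rho_i^2$. Along a subsequence, the starting points converge to unit vectors at least $1/2$ apart. By the theorems of Donsker and Skorokhod, we may assume that the walks converge locally uniformly, almost surely, to independent Brownian motions. Brownian motion crosses a sphere immediately on hitting it, so the stopping times and the stopped paths also converge.

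On the event of Lemma B.2, the limiting paths are a positive distance apart and have positive finite durations. Each endpoint is more than $R/2$ from the other path. The points of each path at distance at least $3/16$ from its start form a compact set outside the closed unit ball. Hence P1, P2, P4 and the distance condition in P3 hold on that event for all large $i$. Fatou's lemma now contradicts the choice of the pairs. □

**Good rounds.** Extend the updates to an independent, identically distributed sequence indexed by $\mathbb Z$. The two *arms* of round $t$ are the independent walks $(x_{t+k}-x_t)_{k\ge0}$ and $(x_{t-k}-x_t)_{k\ge0}$.

Fix $v\ne0$ in the support of $u$. Take an integer $K$ so large that $r_0=(K-\frac12)\|v\|$ is at least $\max\{r_*,\|v\|/\varepsilon\}$, and let $r_j=r_0R^j$.

*Stage 0* consists of the first $K$ steps of both arms. It is good if all $2K$ updates involved are within $\|v\|/(4K)$ of $v$, which has a fixed positive probability. The arms then stay within $\|v\|/4$ of $\pm kv$. Their endpoints are admissible at radius $r_0$, and each is at least $r_0/2$ from the other arm.

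For $j\ge1$, *stage $j$* is the next passage, from radius $r_{j-1}$ to radius $r_j$. Let $J\ge1$ be least with $\varepsilon r_{J-1}^2\ge n$, so that $R^{2J}\le Cn$. Round $t$ is *good* if its stages $0,\dots,J$ are good. We claim that a good round satisfies
$$\|x_b-x_a\|\ge c\sqrt{b-a}\qquad\text{for all }0\le a\le t<b\le n.\tag{5}$$

By P4, the points $x_a-x_t$ and $x_b-x_t$ occur by stage $J$. Let $j$ be the later of their stages. If $j=0$, their distance is at least $\|v\|/2$ and $b-a\le2K$. If $j\ge1$, then P4 gives $b-a\le Cr_{j-1}^2$, so it suffices to show that their distance is at least $\varepsilon r_{j-1}$.

If both points lie in stage $j$, this is P1. Otherwise the earlier point $z$ has norm at most $(1+\varepsilon)r_{j-1}$, and we are done unless the later point $z'$ has norm at most $(1+2\varepsilon)r_{j-1}$. In that case P2 puts $z'$ within $r_{j-1}/4$ of the point at which its arm began stage $j$. That point is at least $r_{j-1}/2$ from $z$. Indeed, this is the endpoint separation of stage $j-1$ if $z$ lies in that stage, and otherwise $\|z\|\le r_{j-1}/2$. This proves (5).

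**Weights and their correlation.** If the earlier stages of round $t$ are good, give stage $j$ the factor
$$\frac{\mathbf 1\{\text{stage }j\text{ is good}\}}{\mathbb P(\text{stage }j\text{ is good}\mid\text{earlier stages})},$$
and otherwise give it the factor $0$. Let $Z_t^k$ be the product of the factors of stages $0,\dots,k$, and let $Z_t=Z_t^J$. Then $\mathbb EZ_t^k=1$. The factor of stage $0$ is at most $C$, and by Lemma A.1 every later factor is at most $R^\gamma$. By P4, there is $C_0$ such that $Z_t^k$ depends only on the updates within $C_0R^{2k}$ rounds of $t$. We claim that
$$\mathbb E[Z_tZ_{t'}]\le C\Big(\frac{n}{1+|t-t'|}\Big)^{\gamma/2}\qquad(0\le t,t'<n).\tag{6}$$

Let $\ell=|t-t'|$. If $\ell<3C_0$, use $Z_{t'}\le CR^{\gamma J}$. Otherwise let $k$ be largest with $3C_0R^{2k}\le\ell$. Taking $C_0\ge r_0^2$ ensures that $k<J$. The variables $Z_t^k$ and $Z_{t'}^k$ are independent.

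Choose a constant $k_1\ge1$, independent of $\ell$, with $\varepsilon r_{k+k_1-1}^2\ge2\ell$, and let $k'=\min\{J,k+k_1\}$. If $k'<J$ and $Z_t^{k'}>0$, then by P4 the stages of $t$ up to $k'$ reveal every update on which $Z_{t'}^k$ depends. The later factors of $Z_t$ therefore integrate to one, by the strong Markov property of the two arms. Thus
$$\mathbb E[Z_tZ_{t'}]\le R^{\gamma(J-k)}\,\mathbb E[Z_t^{k'}Z_{t'}^k]\le R^{\gamma(J-k+k_1)}\,\mathbb E[Z_t^kZ_{t'}^k]=R^{\gamma(J-k+k_1)},$$
which gives (6).

**The function $h$.** We use the usual truncation of a measure of finite energy. Let
$$U_t=\frac1n\sum_{t'=0}^{n-1}Z_{t'}\Big(\frac{n}{1+|t-t'|}\Big)^\beta.$$
Since $\beta+\gamma/2<1$, (6) gives $\mathbb E\big[n^{-1}\sum_{t<n}Z_tU_t\big]\le C_1$ for a constant $C_1$. Define
$$h(b)=\frac1n\sum_{t=0}^{b-1}Z_t\,\mathbf 1\{U_t\le2C_1\}.$$
The discarded terms have total mean at most $1/2$, so $\mathbb Eh(n)\ge1/2$.

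If $h(a)<h(b)$, some good $t\in[a,b)$ has $U_t\le2C_1$. Then (5) gives the second inequality of (3). Every $t'\in[a,b)$ has $1+|t-t'|\le b-a$, so
$$\big(h(b)-h(a)\big)\Big(\frac n{b-a}\Big)^\beta\le U_t\le2C_1,$$
which is the first. In particular $h(n)\le2C_1$, and so $\mathbb P(h(n)\ge1/4)\ge1/(8C_1)$. □

### A.3 Proof of Theorem 2

**Lower bounds.** Apply Theorem 4 with $\beta\le1/2$. Whenever $h(a)<h(b)$,
$$n^\beta\big(h(b)-h(a)\big)\le C(b-a)^\beta\le C\sqrt{b-a}\le C'\|x_b-x_a\|.$$
By (4), $G_n\ge n^\beta h(n)/C'$. For $m\ge3$ we have $\xi<1$, so $\beta=1/2$ is allowed. Together with $G_n\le\|x_n\|$, this proves Part (i). For $m=2$ every $\beta<3/8$ is allowed, which proves the lower bound in Part (iii).

**Part (ii).** Couple the walks so that $x_{\lfloor nt\rfloor}/\sqrt n\to B_t$ uniformly on $[0,1]$, almost surely. Since $1>2-\xi$, Lemma B.1(ii) gives finite covers of $[0,1]$ with $\sum\|B_b-B_a\|$ arbitrarily small. Multiplying such a cover by $n$ and rounding its endpoints outward shows that $G_n/\sqrt n\to0$. The sequence is bounded in $L^2$, so its mean also tends to zero.

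**The upper bounds in Part (iii).** For every $p>2$ with $\mathbb E\|u\|^p<\infty$, there is a coupling with $\mathbb E\max_{i\le n}\|x_i-B_i\|^p\le C_pn$ (Götze & Zaitsev, 2009). Let $\Delta$ be the supremum of $\|x_i-B_t\|$ over integers $i$ and reals $t$ in $[0,n]$ with $|i-t|\le2$. Adding the Brownian oscillations over unit intervals gives $\mathbb E\Delta^p\le C_p'n$.

Rescale Lemma B.1 to $[0,n]$ and take $k=\lceil\log_2n\rceil$. This gives a cover by $N\le4n$ intervals with $\mathbb EN\le n^{1-\xi/2+o(1)}$. Each has $B_a=B_b$ or length at most one, so it costs at most $2\Delta$ after outward rounding. For any $\eta>0$,
$$\mathbb EG_n\le2n^\eta\,\mathbb EN+8n\,\mathbb E[\Delta;\Delta>n^\eta]\le n^{1-\xi/2+\eta+o(1)}+8C_p'\,n^{2-\eta(p-1)}.$$
Take $p$ large, and then let $\eta$ decrease to zero. The exponent $1-\xi/2$ is $3/8$ for $m=2$ and $0$ for $m=1$. □

### A.4 Proof of Theorem 3

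A *profile* on a time interval is a nondecreasing function $h$ such that, for some finite $C$,
$$h(b)-h(a)\le C\|B_b-B_a\|^s\qquad\text{for all }a<b.\tag{7}$$
Profiles are continuous.

**Profiles correspond to climbed functions.** A profile on $[0,1]$ defines a function on the trace by $q(B_t)=h(t)$, with $|q(z)-q(z')|\le C\|z-z'\|^s$. For $s\le1$, extend it by $q(z)=\min_t\{h(t)+C\|z-B_t\|^s\}$. For $1<s<2$, the same inequality is the hypothesis of Whitney's extension theorem with prescribed gradient zero. That theorem gives an extension of smoothness $s$ (Stein, 1970, Chapter VI, Theorem 4).

Conversely, suppose that $B$ climbs a function $q$ of smoothness $s$. For $s\le1$, $q(B_t)$ is a profile. For $s>1$, note that almost surely every time interval contains increments of $B$ whose directions are dense in the sphere. If $\nabla q(B_t)=v\ne0$, an increment near time $t$ with direction close to $-v$ would lower $q$. So $\nabla q$ vanishes on the trace, and Taylor's formula gives (7) for $h(t)=q(B_t)$.

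**Part (ii).** Any profile has $h(1)-h(0)\le C\sum\|B_b-B_a\|^s$ for every finite cover of $[0,1]$. For $s>2-\xi$, Lemma B.1(ii) forces it to be constant. This leaves $s=2$ with $m\ge4$. The trace has zero two-dimensional Hausdorff measure (Mörters & Peres, 2010, Chapter 4), so by (7) the interval $h([0,1])$ has length zero.

**Part (i), with positive probability.** Here $m\ge2$. Apply Theorem 4 with $\beta=s/2$ and $n=2^k$ to the walk $x_i=\sqrt nB_{i/n}$. With probability at least $c$, some nondecreasing $h$ on the grid $2^{-k}\mathbb Z\cap[0,1]$ has $h(0)=0$, $h(1)\ge1/4$, and satisfies (7) there with a fixed $C$. These events decrease in $k$, so their intersection has probability at least $c$. On it, a diagonal argument and continuity give a nonconstant profile on $[0,1]$.

**Part (i), almost surely.** Let $\sigma(r)$ be the hitting time of radius $r$. Let $S(r)$ be the event that some nonconstant profile on $[0,\sigma(4r)]$ is constant after $\sigma(r)$. By scaling, its probability $\pi$ does not depend on $r$. We first show that $\pi>0$.

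Given a nonconstant profile on $[0,1]$, choose rationals $t_1<t_2$ with $h(0)<h(t_1)<h(t_2)<h(1)$. The connected compact sets $B[0,t_1]$ and $B[t_2,1]$ are disjoint. One of them contains a point of largest norm in their union, and so lies in the unbounded component of the complement of the other. By time reversal, with positive probability this holds for $B[t_2,1]$.

For large $r$, there is then positive probability that also $\sigma(r)>1$ and that the path continues from time $1$ to radius $4r$ without meeting $B[0,t_1]$. On this event $t\mapsto h(\min\{t,t_1\})$ witnesses $S(r)$. Hence $\pi>0$.

Let $D_k$ be the event that after $\sigma(2^{-k})$ the path reaches radius $1$ before radius $2^{-k-1}$. Its probability $d_k$ is $1/(k+1)$ for $m=2$ and at least $1/2$ for $m\ge3$. Let $E_k=S(2^{-k-2})\cap D_k$. The strong Markov property gives
$$\mathbb P(E_k)=\pi d_k,\qquad\mathbb P(E_j\cap E_k)\le d_jd_{k-j}\quad(j<k).$$
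Since $\sum d_k=\infty$, the Kochen–Stone lemma shows that infinitely many $E_k$ occur with probability at least $\pi^2/2$.

The path never returns to the origin. Up to a null set, whether infinitely many $E_k$ occur is therefore determined by an arbitrarily short initial piece, and Blumenthal's law makes the probability one. For the same reason, on $E_k$ with $k$ large the path stays outside radius $2^{-k-1}$ from $\sigma(2^{-k})$ until time $1$. The profile given by $S(2^{-k-2})$ then extends as a constant to a profile on $[0,1]$.

**Strict increase.** For $m\ge4$ the path is injective. Almost surely, every rational interval in $[0,1]$ carries a nonconstant profile. Truncate its values from both sides so that it rises only on a compact part of the interior, and extend it by constants. Injectivity and compactness preserve (7), with a larger constant. A sum of these profiles with sufficiently small positive coefficients is a strictly increasing profile. □

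## B SUPPORTING RESULTS

### B.1 Covering a Brownian Path by Its Returns

**Lemma B.1** (few intervals cover the path). *For each $k$ there is a random cover $\mathcal C_k$ of $[0,1]$ by at most $2^{k+1}$ intervals $[a,b]$, each with $B_a=B_b$ or $b-a=2^{-k}$, such that:*

*(i) $\mathbb E|\mathcal C_k|\le2^{k(1-\xi/2+o(1))}$.*

*(ii) For $s>2-\xi$, almost surely $\sum_{[a,b]\in\mathcal C_k}\|B_b-B_a\|^s\to0$.*

*Proof.* Call a dyadic interval $[a,b]$ *exposed* if $B[0,a]\cap B[b,1]=\emptyset$. Let $N_j$ count the exposed intervals of length $2^{-j}$. The interval $[0,1]$ is almost surely exposed, and any unexposed interval lies in some $[a',b']$ with $B_{a'}=B_{b'}$.

Let $\mathcal C_k$ consist of the exposed intervals of length $2^{-k}$, together with one such $[a',b']$ for each maximal unexposed dyadic interval of length at least $2^{-k}$. Each maximal interval has an exposed parent, so $|\mathcal C_k|\le2\sum_{j\le k}N_j$.

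Consider a dyadic interval at distance $i\ge1$ times its length from the nearer end of $[0,1]$, and rescale it to length one. The path before it, run backward, and the path after it have independent Brownian increments for time at least $i$. Fix a small $\eta>0$. Outside an event whose probability decays faster than any power of $i$, their starting points are within $i^\eta$ of each other, and by time $i$ both leave the ball of radius $i^{1/2-\eta}$ about the midpoint.

By (2), the interval is exposed with probability at most $Ci^{-\xi(1/2-2\eta)}$. Summing over $i$ and $j$, and using $\xi\le2$, proves (i).

By Markov's inequality and the Borel–Cantelli lemma, $|\mathcal C_k|\le2^{k(1-\xi/2+o(1))}$ almost surely. By the Hölder continuity of $B$, each term in (ii) is at most $2^{-k(s/2-o(1))}$. This proves (ii). □

### B.2 Two Brownian Paths with Separated Ends

The next lemma is a weak form of the separation estimates of Lawler (1996); compare Lawler & Vermesi (2010, Lemma 3.1 and Proposition 3.10). We derive it from (2) for completeness.

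**Lemma B.2** (separating the ends preserves the exponent). *Let $m\ge2$ and let $R$ be large. Start independent Brownian motions at unit vectors $z_\pm$ with $\|z_+-z_-\|\ge1/2$, and stop them at radius $R$. With probability at least $cR^{-\xi}/\log^2R$, the paths are disjoint, each meets the closed unit ball only within $1/8$ of its start, and each endpoint is more than $R/2$ from the other path.*

*Proof.* We prove the statement with outer radius $4R$. First choose starting points $w_\pm$ on the unit sphere for which the event $A$ of disjointness up to radius $R$ has probability at least $\frac34p(R)$.

*No late return.* Suppose that one path visits radius $3$ after reaching radius $2^{k_0}$. Let $2^k$ be the largest dyadic radius it reaches before its last such visit. On $A$, three things happen in order:

1. The paths are disjoint up to radius $2^k$.
2. The first path returns to radius $3$ before reaching radius $2^{k+1}$, and avoids the initial piece of the second.
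3. The paths are disjoint from radius $2^{k+1}$ to radius $R$, which is vacuous if $2^{k+1}\ge R$.

The second event has conditional probability at most $C2^{-k/2}$, by Beurling's estimate for $m=2$ and by the hitting probability of a ball for $m\ge3$. By (2), the total probability is at most $CR^{-\xi}\sum_{k\ge k_0}2^{-k/2}$. Fix $k_0\ge2$ so that this is below $p(R)/4$.

*Free ends.* Let the *crossing* of a path be its part from its last visit to radius $2$ until radius $R$. Call two crossings *free* if they are disjoint, each initial point is more than $\eta$ from the other crossing, and each final point is more than $\eta R$ from the other crossing. Here $0<\eta<1/2$.

Without a late return, a failure at an initial point depends only on the paths between their first visits to radii $2$ and $2^{k_0}$. Its probability tends to zero with $\eta$, since points are polar. The convergence is uniform in $w_\pm$, since the hitting distributions on radius $2$ have bounded densities. Disjointness after radius $2^{k_0}$ contributes a further factor $p(R/2^{k_0})$.

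A failure at a final point depends only on the paths after they reach radius $R/2$. Given the paths up to radius $R/4$, its probability tends to zero uniformly, by the same argument and scaling. Disjointness up to radius $R/4$ contributes a factor $p(R/4)$.

By (2), we can therefore fix $\eta$, independently of $R$, so that the crossings are free with probability at least $p(R)/4$.

*Joining the crossings to $z_\pm$.* The space of pairs of distinct unit vectors is connected. By compactness, any two pairs with gaps at least $\eta/2$ are joined by a path of pairs $(\omega_+(\rho),\omega_-(\rho))$ whose speed is bounded above and whose gap is bounded below in terms of $\eta$ alone.

Use the curves $\rho\,\omega_\pm(\rho)$, $1\le\rho\le2$, to join $z_\pm$ to the initial points $\theta_\pm$ of two free crossings. Take neighborhoods $O_\pm$ of these curves of a small fixed width. They are disjoint, each misses the other crossing, and each meets the closed unit ball only within $1/8$ of $z_\pm$.

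We use the last-exit decomposition. For a path started at a unit vector $z$, the probability of staying in an open set $O$ until the crossing begins, with the crossing in $d\Gamma$, is $g_O(z,\theta)\,\nu(d\Gamma)$. Here $\theta$ is the initial point of $\Gamma$, $g_O$ is the Green function of $O$, and the measure $\nu$ depends on neither $z$ nor $O$.

Harnack's inequality gives $g_{O_\pm}(z_\pm,\theta_\pm)\ge c$. The Green function of the whole ball of radius $R$ is at most $C\log R$ at $(w_\pm,\theta_\pm)$. Comparing the two densities, paths from $z_\pm$ follow $O_\pm$ and then make free crossings with probability at least $cR^{-\xi}/\log^2R$.

*Separating the endpoints.* Continue from the final points along curves $R\rho\,\omega_\pm(\rho)$, $1\le\rho\le5$, of the same kind, with $\omega_\pm$ constant and antipodal for $\rho\ge3/2$. Give them neighborhoods whose width is a small fixed multiple of $R$. These are disjoint, miss the unit ball, and each misses the earlier part of the other path. By scaling, both motions stay in them until radius $4R$ with probability at least $c$. Each endpoint is then more than $2R$ from the other path. □
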